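# Exactly Consistent Aspirations and Cooperation in Asymmetric Repeated Games

Claude

*Autonomous unpublished manuscript*

## Abstract

Bendor, Mookherjee and Ray (1994) showed that two satisficing players can sustain any efficient, strictly individually rational pure outcome if aspirations need only match average payoffs in the limit of vanishing trembles. They obtained an exact match at positive trembles for symmetric games, and left the general case open. This paper shows that the extension fails, and identifies what replaces symmetry. For such outcomes, in the absence of payoff ties with other outcomes, it is shown that (i) under Bush–Mosteller rules that do not react to zero feedback, and react at least linearly to small shortfalls, exact consistency is attainable if both players lose on average while cooperation is broken, and unattainable if one gains; (ii) an outcome is attainable under all admissible rules if and only if it is best for both players; (iii) every such outcome is attainable under Bush–Mosteller rules that reinforce at zero feedback and are tolerant of small shortfalls; and (iv) in an open set of Prisoners' Dilemmas, played with a common linear rule, every exactly consistent equilibrium is inefficient.

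## 1 Introduction

In the model of Bendor, Mookherjee and Ray (1994), henceforth BMR, two players repeat a finite game. Each raises the probability of an action that pays more than his aspiration, tries other actions when it pays less, and occasionally trembles. An *equilibrium with consistent aspirations* (ECA) is a limit, as trembles vanish, of situations in which aspirations equal long run average payoffs. An *equilibrium with nearly consistent aspirations* (ENCA) requires this equality only in the limit.

BMR's main result on cooperation has two parts. Their Theorem 6.1 makes the symmetric efficient pure payoff an ECA payoff, provided that payoffs, learning rules and trembles are all symmetric. Their Theorem 6.2 covers every efficient pure outcome that pays both players more than their maxmin, but yields only an ENCA. They ask whether the weaker conclusion is unavoidable.

This paper answers that question. The results concern two players, and outcomes that are efficient, strictly individually rational and not tied in payoff with any other outcome.

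1. **The weakening is unavoidable.** In an open set of Prisoners' Dilemmas, with both players using the same linear Bush–Mosteller rule, mutual cooperation is an ENCA but no ECA is efficient. This holds for every admissible learning rate and all tremble distributions (Theorem 6.1).

2. **A sign test replaces symmetry.** Suppose that players do not react to zero feedback, but react at least linearly to small shortfalls. Then cooperation is an ECA if both lose on average during its breakdowns, and is not if one gains (Theorem 5.1). For Bush–Mosteller rules of this kind the test is necessary and sufficient, apart from a borderline case (Theorem 5.2). It has a closed form for slow linear learners in the Prisoners' Dilemma (Theorem 6.2).

3. **Any conflict of interest can defeat exact consistency.** An outcome is an ECA for all admissible rules if and only if both players rank it first (Theorem 5.3).

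4. **For another class of rules, symmetry can be dropped entirely.** If Bush–Mosteller players reinforce at zero feedback and are tolerant of small shortfalls, every such outcome of every game is an ECA (Theorem 5.4).

Section 2 explains the ideas and discusses earlier work. Section 3 sets out the model and Section 4 proves three lemmas. Section 5 contains the general results, Section 6 treats the Prisoners' Dilemma, and Section 7 concludes.

## 2 Overview of the Argument

Measure payoffs from their cooperative levels. If cooperation fails in a fraction $\theta$ of periods, and these periods pay $m$ on average, exact consistency requires aspirations to equal $\theta m$. Under symmetry the coordinates of $m$ are equal, and efficiency prevents them from being positive. Aspirations then lie just below the cooperative payoffs, so that cooperation satisfies both players.

Without symmetry, one player may profit from breakdowns. His aspiration must then lie *above* his cooperative payoff, by an amount of order $\theta$. Cooperation disappoints him, and he starts breakdowns himself. If recovery is slow, these occupy far more than a fraction $\theta$ of the time, and consistency is impossible. An ENCA does not encounter this difficulty, because its aspirations may approach their limit from any direction.

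The closest later work is Bendor, Mookherjee and Ray (2001). It lets aspirations adjust between long rounds of play, and shows that efficient, strictly individually rational action pairs are steady states. As in an ENCA, the comparison of aspirations with payoffs is made after the perturbations have vanished. Karandikar, Mookherjee, Ray and Vega-Redondo (1998), Cho and Matsui (2005), and Chasparis, Arapostathis and Shamma (2013) obtain cooperation in particular classes of games from different processes, in which aspirations move every period. I know of no work that settles the question about ECA.

Macy and Flache (2002) observed in simulations that Bush–Mosteller learners can linger near a noncooperative "self-correcting equilibrium", and that adapting aspirations can undermine cooperation. Izquierdo, Izquierdo, Gotts and Polhill (2007) studied that equilibrium, with fixed aspirations, through a mean differential equation. It is the rest point that appears in Theorem 6.2.

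Several tools are borrowed. The lock-in argument in Lemma 4.1 is BMR's. The contraction estimates follow Norman's (1972) treatment of distance diminishing models, with a modification for transition probabilities that are singular at cooperation. The expansion in Theorem 5.4 uses the perturbation method of Schweitzer (1968).

## 3 The Model

### 3.1 Learning, Trembles and Equilibrium

Players A and B have finite action sets $\mathcal A$ and $\mathcal B$, each with at least two elements. An outcome $c=(a,b)$ pays $u(c)=(f(c),g(c))$. A state is a pair $\gamma=(\alpha,\beta)$ in $S=\Delta(\mathcal A)\times\Delta(\mathcal B)$. Write $\gamma(c)=\alpha(a)\beta(b)$ and $u(\gamma)=\sum_c\gamma(c)u(c)$. Throughout, $|\cdot|$ is the $\ell^1$ norm, $\delta_x$ is the point mass at $x$, and $z\ll0$ means that both coordinates of $z$ are negative.

Given aspirations $z=(F,G)$, an outcome $c$ is drawn from $\gamma$, and the learning rules move the state to
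$$T^z_c\gamma=\big(L^A(\alpha,a,f(c),F),\;L^B(\beta,b,g(c),G)\big).$$
Each player then trembles independently with probability $\epsilon$. A tremble replaces his strategy by a draw from a fixed measure, $\nu^A$ or $\nu^B$, of full support.

Let $P_{z,\epsilon}$ be the transition kernel. For $\epsilon>0$ it dominates $\epsilon^2\nu^A\times\nu^B$, so it has a unique invariant measure $\mu(z,\epsilon)$. The long run payoff is
$$\Phi(z,\epsilon)=\int u\,d\mu(z,\epsilon).$$

A pair $(\mu^*,z^*)$ is an **ECA** if there are positive $\epsilon_k\to0$ and $z_k\to z^*$ such that $\mu(z_k,\epsilon_k)\to\mu^*$ weakly and
$$\Phi(z_k,\epsilon_k)=z_k\quad\text{for every }k.\tag{1}$$
It is an **ENCA** if (1) is weakened to $\int u\,d\mu^*=z^*$.

### 3.2 Learning Rules

Assumptions are written for A, with $\alpha'=L^A(\alpha,a,f,F)$, and apply to both players. A rule is *admissible* if it satisfies the following for all $\alpha$ and $a$.

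**(A1: continuity)** *$\alpha'$ is continuous in $(\alpha,F)$.*

**(A2: success)** *If $f>F$, then $\alpha'(a)>0$ and $\alpha'(a)\ge\alpha(a)^k$, where $k\in(0,1)$ depends only on $(f,F)$.*

**(A3: failure)** *If $f<F$, then $\alpha'(a')>0$ for all $a'\ne a$.*

**(A4′: no extinction)** *The support of $\alpha'$ contains that of $\alpha$.*

The first three are BMR's. The fourth, together with (A3), implies their remaining assumptions (A4) and (A5), which keep certain actions alive for two periods. So every admissible rule belongs to their class. All rules below are admissible.

By (A1), $P_{z,\epsilon}\psi(\gamma)$ is jointly continuous for every continuous $\psi$. This gives the *continuity property* of BMR's Lemma 4.1: if $(z_k,\epsilon_k)\to(z,\epsilon)$, every limit point of $\mu(z_k,\epsilon_k)$ is invariant for $P_{z,\epsilon}$. In particular, $\Phi$ is continuous where $\epsilon>0$.

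Some results use two further conditions.

**(N: neutrality)** *If $f=F$, then $\alpha'=\alpha$.*

**(R: responsiveness)** *For each $f$ there is $\kappa>0$ such that $1-\alpha'(a)\ge\kappa(F-f)$ whenever $0<F-f<\kappa$.*

A *Bush–Mosteller rule* (Bush and Mosteller, 1955) has the form
$$\alpha'=(1-\lambda)\alpha+\lambda\big[(1-\rho)\delta_a+\rho e_a\big],\qquad\lambda=\lambda(a,s),\quad\rho=\rho(s),\quad s=f-F.$$
Here $e_a$ is a fixed distribution with support $\mathcal A\setminus\{a\}$. The step $\lambda\in[0,1)$ is continuous in $s$ and positive for $s\ne0$. The weight $\rho\in[0,1]$ is zero for $s\ge0$ and positive for $s<0$. I consider two kinds.

* A *neutral* rule has $\rho=1$ for $s<0$, $\lambda(a,0)=0$, and $\liminf_{x\downarrow0}\lambda(a,-x)/x>0$. It satisfies (N) and (R).
* A *reinforcing* rule has $\lambda(a,0)>0$ and continuous $\rho$, with a finite *slope* $\lim_{x\downarrow0}\rho(-x)/x$. It is *tolerant* if the slope is zero.

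Both kinds are admissible. In particular, (A2) follows from $(1-\lambda)x+\lambda\ge x^{1-\lambda}$.

The *linear rule with rate $\ell$* is the neutral rule with $\lambda=\ell\min\{|s|,\bar s\}$. Here $\bar s$ is the largest difference between two payoffs of one player, and $0<\ell<1/\bar s$.

### 3.3 Cooperative Outcomes

Call $c^*=(a^*,b^*)$ *cooperative* if:

* **(no ties)** $f(c)\ne f(c^*)$ and $g(c)\ne g(c^*)$ for all $c\ne c^*$;
* **(efficiency)** every $c\ne c^*$ pays some player less than $c^*$ does;
* **(strict individual rationality)** for each $a$ some $b$ has $f(a,b)<f(c^*)$, and for each $b$ some $a$ has $g(a,b)<g(c^*)$.

Fix such an outcome, and measure payoffs and aspirations so that $u(c^*)=0$. Let $\gamma^*=(\delta_{a^*},\delta_{b^*})$. Say that $c^*$ is **sustained** if $(\delta_{\gamma^*},0)$ is an ECA, and **excluded** if no ECA has payoff $0$.

A *breakdown* is any outcome other than $c^*$. It is *unilateral* if exactly one player deviates. Put
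$$d(\gamma)=1-\gamma(c^*),\qquad\theta(z,\epsilon)=\int d\;d\mu(z,\epsilon).$$
Full support of the trembles gives $\theta>0$. On $S^\circ=S\setminus\{\gamma^*\}$, let $\pi_c(\gamma)=\gamma(c)/d(\gamma)$, $c\ne c^*$, be the law of the outcome given a breakdown. Finally, fix a compact neighbourhood $Z$ of $0$ such that $u(c)-z$ has the same signs as $u(c)$ for all $z\in Z$ and $c\ne c^*$.

## 4 Preliminary Analysis: Lock-In and Breakdown

LEMMA **4.1** *Let $z\in Z$ and $\epsilon=0$.*

*(i) From any state in $S^\circ$, some sequence of two breakdowns has positive probability and leads to a completely mixed state.*

*(ii) Suppose that $z\ll0$, or that $z=0$ and both rules are reinforcing. Then from every state, almost surely, $c^*$ is eventually played forever. Hence $P_{z,0}^nd\to0$ pointwise, and $\delta_{\gamma^*}$ is the only invariant measure.*

**Proof.** (i) Take any breakdown of positive probability. It disappoints some player, say B, whose strategy is completely mixed from then on by (A3) and (A4′). Next take $a$ in the support of A's strategy and $b$ with $f(a,b)<0$. After $(a,b)$, A's strategy is completely mixed too.

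(ii) By (i), the probability that $c^*$ occurs within three periods is positive at every state. It is continuous in the state, hence bounded away from zero.

In both cases the inequalities in (A2) hold at $c^*$, with a common $k<1$. By compactness, one play of $c^*$ gives $\gamma(c^*)\ge\eta$ for a constant $\eta>0$. After $j$ further plays, $\gamma(c^*)\ge\eta^{k^j}$. So the run continues forever with probability at least $\eta^{1/(1-k)}$.

The conditional probability of eventual lock-in is thus bounded away from zero after every history. By Lévy's zero–one law, lock-in is almost sure. For invariant $\mu$, it follows that $\int d\,d\mu=\int P_{z,0}^nd\,d\mu\to0$. ■

The next lemma takes over the role that symmetry and the intermediate value theorem play in BMR.

LEMMA **4.2** *Suppose that $\Phi/\theta$ lies in a compact convex set $M\subset\{m\ll0\}$ for all $(z,\epsilon)$ near $(0,0)$ with $\epsilon>0$. Then $c^*$ is sustained.*

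**Proof.** Let $K$ be the closed convex cone generated by $M$. For small $r>0$ put
$$K_r=\{z\in K:|z|\le r\},\qquad E_r=\{z\in K:|z|=r\}.$$
The set $E_r$ is compact and lies in $Z\cap\{z\ll0\}$. By Lemma 4.1(ii) and the continuity property, $\Phi(\cdot,\epsilon)\to0$ uniformly on $E_r$. Choose $\epsilon\in(0,r)$ with $|\Phi(\cdot,\epsilon)|<r$ on $E_r$.

The map $z\mapsto\Phi(z,\epsilon)\min\{1,r/|\Phi(z,\epsilon)|\}$ sends $K_r$ continuously into itself. By Brouwer's theorem it has a fixed point $z$. If $|\Phi(z,\epsilon)|\ge r$, then $z\in E_r$, contrary to the choice of $\epsilon$. Hence $\Phi(z,\epsilon)=z$, and $\theta(z,\epsilon)\le r/\min_M|m|$. As $r\to0$ we get $z\to0$, $\epsilon\to0$ and $\mu(z,\epsilon)\to\delta_{\gamma^*}$. ■

The last lemma says that a breakdown usually leaves the state well away from $\gamma^*$, however close it was before.

LEMMA **4.3** *The following hold uniformly in $z\in Z$.*

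*(i) There is $d_0>0$ such that $d(T_c^z\gamma)\ge d_0$ for every $\gamma\in S$ and every unilateral $c$.*

*(ii) Under $\pi(\gamma)$, breakdowns that are not unilateral have probability at most $d(\gamma)$.*

*(iii) For each $\eta\in(0,1)$ there is $\phi>0$ such that, for all $\gamma\in S^\circ$, the set $\{c:d(T^z_c\gamma)<\phi\}$ has probability at most $\eta$ under $\pi(\gamma)$.*

**Proof.** (i) By compactness it suffices to show that $T^z_c\gamma\ne\gamma^*$. Let $c=(a,b^*)$ with $a\ne a^*$. If $f(c)>0$, then $a$ receives positive weight by (A2). If $g(c)<0$, then B's other actions do by (A3). Otherwise $f(c)<0<g(c)$. Individual rationality gives $a'$ with $g(a',b^*)<0$. This action differs from both $a$ and $a^*$, and receives positive weight by (A3). Deviations by B are treated in the same way.

(ii) Both players deviate with probability $(1-\alpha(a^*))(1-\beta(b^*))\le d(\gamma)^2$.

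(iii) If $d(\gamma)\le\eta$, use (i) and (ii). On the compact set $\{d\ge\eta\}\times Z$, each $d(T_c^z\gamma)$ is positive by (A4′), hence bounded away from zero. ■

## 5 Cooperation under ECA: Results without Symmetry

### 5.1 Neutral Rules

The *breakdown chain* is the Markov chain on $S^\circ$ with kernel
$$J(\gamma,\cdot)=\sum_{c\ne c^*}\pi_c(\gamma)\,\delta_{T^0_c\gamma}.$$
Under (N), it is the tremble-free process with aspirations $u(c^*)$, observed only at breakdowns. Its set of long run payoffs is
$$\mathcal M=\Big\{\int\frac ud\,d\sigma:\ \sigma\text{ is a }J\text{-invariant probability on }S^\circ\Big\}.$$
The kernel $J$ is Feller, and the measures $J(\gamma,\cdot)$ form a tight family on $S^\circ$ by Lemma 4.3(iii). Since $u/d$ is bounded and continuous on $S^\circ$, the set $\mathcal M$ is nonempty and compact. It does not depend on the trembles.

THEOREM **5.1** *Let $c^*$ be cooperative, and let both rules be admissible and satisfy (N).*

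*(i) If $m\ll0$ for every $m\in\mathcal M$, then $c^*$ is sustained.*

*(ii) If (R) also holds, and every $m\in\mathcal M$ has a positive coordinate, then $c^*$ is excluded.*

The proof rests on the following lemma.

LEMMA **5.1** *Assume (N). Let $z_k\to0$ and $0<\epsilon_k\to0$, and put $\theta_k=\theta(z_k,\epsilon_k)$.*

*(i) Every limit point of $\Phi(z_k,\epsilon_k)/\theta_k$ lies in $\mathcal M$.*

*(ii) Under (R), $z_k^+/\theta_k\to0$, where $z^+$ is the coordinatewise positive part.*

**Proof of Lemma 5.1.** Take the stationary process $(\gamma_n,c_n)$ with parameters $(z_k,\epsilon_k)$, and condition on $c_0\ne c^*$. Let $\sigma_k$ be the conditional law of $\gamma_0$. It has density $d/\theta_k$ with respect to $\mu(z_k,\epsilon_k)$, so
$$\Phi(z_k,\epsilon_k)/\theta_k=\int\frac ud\,d\sigma_k.$$
Given $\gamma_0$, the outcome $c_0$ has law $\pi(\gamma_0)$.

Let $\tau\ge1$ be the date of the next breakdown. Trembles ensure that breakdowns occur almost surely. For a stationary process, the first return to an almost surely visited set preserves the conditional law on that set, and the mean return time is the reciprocal of its probability (Kac, 1947; Petersen, 1983, Chapter 2). Hence
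$$\gamma_\tau\sim\sigma_k,\qquad E\tau=1/\theta_k.\tag{2}$$

Fix $\eta\in(0,1)$. Take $\phi\le1$ from Lemma 4.3(iii), and $N\ge1$ with $(1-\phi/2)^N\le\eta$. Consider the event $\mathcal E$ that

* $d(T^{z_k}_{c_0}\gamma_0)\ge\phi$;
* nobody trembles in periods $0,\dots,N-1$;
* $\tau\le N$.

By (A1) and (N), the first $N$ iterates of $T^{z_k}_{c^*}$ converge uniformly to the identity. For large $k$, the first two conditions therefore imply that $d(\gamma_n)\ge\phi/2$ for $1\le n\le\min\{\tau,N\}$. Consequently $\Pr(\mathcal E)\ge1-3\eta$ for large $k$. On $\mathcal E$,
$$d(\gamma_\tau)\ge\phi/2,\qquad|\gamma_\tau-T^0_{c_0}\gamma_0|=o(1)\ \text{ uniformly as }k\to\infty.\tag{3}$$

(i) Since $\eta$ is arbitrary, (2) and the first part of (3) show that $(\sigma_k)$ is tight on $S^\circ$. The second part shows that $\int(\psi-J\psi)\,d\sigma_k\to0$ for every continuous $\psi$ on $S$. So every limit point of $(\sigma_k)$ is $J$-invariant, and the claim follows.

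(ii) Consider large $k$ with $F_k>0$. After any play of $c^*$, (R) makes A deviate in the next period with probability at least $(1-\epsilon_k)\kappa F_k$. Therefore
$$\frac1{\theta_k}=\sum_{j\ge0}\Pr(\tau>j)\le N+\frac{3\eta}{(1-\epsilon_k)\kappa F_k}.$$
Multiplying by $F_k$ gives $\limsup F_k^+/\theta_k\le3\eta/\kappa$. Let $\eta\to0$, and argue likewise for $G_k$. ■

**Proof of Theorem 5.1.** (i) Choose a compact rectangle $M\subset\{m\ll0\}$ with $\mathcal M$ in its interior. The ratio $\Phi/\theta$ is bounded, so by Lemma 5.1(i) it lies in $M$ for all $(z,\epsilon)$ near $(0,0)$. Apply Lemma 4.2.

(ii) Suppose that (1) holds with $z_k\to0$. The bounded sequence $z_k/\theta_k$ has a limit point $m$. By Lemma 5.1, $m\in\mathcal M$ and $m^+=0$, a contradiction. ■

Part (ii) of the lemma is what defeats consistency. A player who aspires to slightly more than cooperation causes breakdowns at a frequency of larger order than his excess aspiration.

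For neutral Bush–Mosteller rules, the two parts of the theorem leave only a borderline case.

THEOREM **5.2** *Let $c^*$ be cooperative and let both players use neutral Bush–Mosteller rules. Then $\mathcal M$ is a single point $(m_A,m_B)$. Thus $c^*$ is sustained if $\max\{m_A,m_B\}<0$, and excluded if $\max\{m_A,m_B\}>0$.*

**Proof.** Write $T_c=T_c^0$, and let $C_1,C_2,\dots$ denote constants. As there are no ties, the maps $T_c$, $c\ne c^*$, are contractions with a common ratio $r<1$.

The function $d$ lies between one half of and the whole of $(1-\alpha(a^*))+(1-\beta(b^*))$. Since all steps are below one, it follows that $d(T_c\gamma)\ge d(\gamma)/C_1$. Lemma 4.3(i)–(ii) then gives
$$J(1/d)\le1/d_0+C_1\quad\text{on }S^\circ.\tag{4}$$
Also, the identity
$$\pi_c(\gamma)-\pi_c(\gamma')=\frac{\gamma(c)-\gamma'(c)+\pi_c(\gamma')\,(d(\gamma')-d(\gamma))}{d(\gamma)}$$
gives $|\pi(\gamma)-\pi(\gamma')|\le C_2|\gamma-\gamma'|/d(\gamma)$.

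Run the chain from $\gamma$ and from $\gamma'$, coupling the outcomes maximally at each step. While outcomes agree, the states at step $n$ are within $r^n|\gamma-\gamma'|$ of each other. By (4), the probability that outcomes ever disagree is at most
$$\sum_{n\ge0}C_2r^n|\gamma-\gamma'|\,E_\gamma[1/d(\gamma_n)]\le C_3|\gamma-\gamma'|/d(\gamma).\tag{5}$$

For a distribution $q$ on breakdowns, let $H_q(\gamma)$ be the probability, starting from $\gamma$, that the empirical frequencies of outcomes converge to $q$. Then $H_q=JH_q$, and $H_q$ is continuous on $S^\circ$ by (5). So $\{H_q=1\}$ is closed in $S^\circ$, and is closed under transitions of positive probability.

Fix a unilateral breakdown $c$. The fixed point $\gamma_c$ of $T_c$ lies in $S^\circ$ by Lemma 4.3(i). If $\{H_q=1\}$ is nonempty, it contains a completely mixed state $\gamma$ by Lemma 4.1(i). It then contains every $T_c^n\gamma$, and hence $\gamma_c$. But $H_q(\gamma_c)=1$ for at most one $q$.

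If $\sigma$ is ergodic and $q=\int\pi\,d\sigma$, the ergodic theorem gives $H_q=1$ $\sigma$-almost everywhere. So all ergodic measures yield the same $q$. By ergodic decomposition, all invariant measures do. Hence $\mathcal M=\{\sum_cq(c)u(c)\}$. ■

Under symmetry $m_A=m_B$, and efficiency in the convex hull of payoffs rules out a positive value. This is why BMR's symmetric theorem never meets the obstruction. The next result shows that a suitable learning rule can create it whenever interests conflict.

THEOREM **5.3** *A cooperative outcome $c^*$ is sustained for every pair of admissible rules if and only if it gives both players their highest payoffs.*

*Moreover, suppose that some outcome pays A more than $c^*$ does, and that A uses any admissible rule satisfying (N) and (R). Then some neutral Bush–Mosteller rule for B excludes $c^*$, whatever the tremble distributions.*

**Proof.** If $c^*$ is best for both players, apply Lemma 4.2 with $M$ the convex hull of $\{u(c):c\ne c^*\}$. The converse follows from the second assertion, which we now prove.

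Let $c^\circ=(a^\circ,b^\circ)$ satisfy $f(c^\circ)>0$. Say that B's experience $(b,s)$ *pulls* if either $b=b^\circ$ and $s>0$, or $b\ne b^\circ$ and $s<0$. For $\zeta\in(0,1)$, give B the step $\min\{|s|,1/2\}$ after a pulling experience, and $\zeta$ times that step otherwise. Choose $e_b(b^\circ)\ge1-\zeta$ for all $b\ne b^\circ$.

As $\zeta\to0$, the maps $T_c^0$ converge uniformly to maps $\hat T_c$. Under $\hat T_c$, B moves a positive fraction of the way to $\delta_{b^\circ}$ if $c$ pulls, and otherwise does not move.

Let $\sigma_\zeta$ be any invariant measure of the breakdown chain, and put $\xi_\zeta(d\gamma,c)=\sigma_\zeta(d\gamma)\pi_c(\gamma)$. It suffices to show that $\xi_\zeta\{f(c)<0\}\to0$. For then, as there are no ties, every $m\in\mathcal M$ has $m_A>0$ when $\zeta$ is small, and Theorem 5.1(ii) applies.

*Step 1: a limiting chain.* Let $\xi$ be a weak limit point of $\xi_\zeta$, with states ranging over the compact set $S$. Under $\xi$:

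* $\gamma$ and $\hat T_c\gamma$ have the same law;
* given $\gamma\ne\gamma^*$, the outcome has law $\pi(\gamma)$, since $\pi$ is continuous on $S^\circ$;
* given $\gamma=\gamma^*$, the outcome is unilateral, by Lemma 4.3(ii).

Draw outcomes from the conditional law under $\xi$, and update by $\hat T$. This gives a stationary chain $(\gamma_n,c_n)$ with marginal $\xi$. Along it, $\beta_n(b^\circ)$ and the support of $\alpha_n$ are nondecreasing. By stationarity they are almost surely constant. In particular, almost surely,
$$c_n\text{ pulls only if }\beta_n(b^\circ)=1.\tag{6}$$
Suppose that $\mathcal E=\{f(c_0)<0\}$ has positive probability. The statements in the next two steps hold almost surely on $\mathcal E$.

*Step 2: $\alpha_1$ is completely mixed.* Let $a_0$ be A's action in $c_0$. By (A3) and (A4′), it is enough that $\alpha_0(a_0)>0$. This can fail only if $\gamma_0=\gamma^*$ and $c_0=(a_0,b^*)$ with $a_0\ne a^*$.

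In that case constancy of the support gives $\alpha_1=\delta_{a^*}$, so (A3) forces $\mathcal A=\{a^*,a_0\}$. Individual rationality then gives $g(c_0)<0$. Also $b^\circ\ne b^*$, because $f(\cdot,b^*)\le0$. Thus $c_0$ pulls while $\beta_0(b^\circ)=0$, contrary to (6).

*Step 3: a contradiction.* Suppose that $\beta_1(b)>0$ for some $b\ne b^\circ$. Choose $a$ with $g(a,b)<0$. The outcome $(a,b)$ pulls and has positive conditional probability, contrary to (6). Hence $\beta_1=\delta_{b^\circ}$.

From such a state, (A2) shows that $c^\circ$ is played forever with probability at least $\alpha_1(a^\circ)^{1/(1-k)}>0$. So with positive probability the event $f(c_n)<0$ occurs at date $0$ and never again. This contradicts Poincaré's recurrence theorem. Hence $\xi\{f(c)<0\}=0$. ■

In particular, symmetric payoffs alone do not suffice for BMR's Theorem 6.1. Even in a symmetric Prisoners' Dilemma, unequal learning rules can exclude cooperation.

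### 5.2 Reinforcing Rules

Now let both players use reinforcing Bush–Mosteller rules, with slopes $\kappa_A$ and $\kappa_B$. Write $P=P_{0,0}$. Under these rules a disturbance dies out quickly.

LEMMA **5.2** *If $\psi$ is $C^1$ on $S$ and $\psi(\gamma^*)=0$, then $\sum_{n\ge0}P^n\psi$ converges in $C^1$.*

**Proof.** All the maps $T_c^0$, now including $T_{c^*}^0$, are affine contractions with a common ratio $r<1$. Hence $P$ preserves $C^1$, and
$$\operatorname{Lip}(P\psi)\le r\operatorname{Lip}(\psi)+\|\psi\|_\infty.\tag{7}$$
The functions $P^nd$ are therefore equi-Lipschitz. They tend to zero pointwise by Lemma 4.1(ii), and so uniformly. Then (7) gives $\operatorname{Lip}(P^nd)\to0$.

Since $P^nd(\gamma^*)=0$ and $|\gamma-\gamma^*|\le4d(\gamma)$, some $N$ satisfies $P^Nd\le d/2$. As $|\psi|\le4\operatorname{Lip}(\psi)\,d$, the norms $\|P^n\psi\|_\infty$ decay geometrically. By (7), so do the Lipschitz constants, which bound the derivatives. ■

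Let $h=\sum_nP^nu$ be the expected cumulative payoff from a given state. Define vectors in $\mathbb R^2$ by
$$w=\int h(\alpha,\delta_{b^*})\,d\nu^A+\int h(\delta_{a^*},\beta)\,d\nu^B,$$
$$v^A=\lambda^A(a^*,0)\,Dh(\gamma^*)(e_{a^*}-\delta_{a^*},0),\qquad v^B=\lambda^B(b^*,0)\,Dh(\gamma^*)(0,e_{b^*}-\delta_{b^*}).$$
The vector $w$ measures the cumulative effect of trembles, and $v^i$ that of experiments by a slightly disappointed player $i$. For $x\in\mathbb R^2$ put
$$V(x)=\kappa_Ax_A^+v^A+\kappa_Bx_B^+v^B.$$

THEOREM **5.4** *Let $c^*$ be cooperative and let both players use reinforcing Bush–Mosteller rules.*

*(i) If $x=w+V(x)$ has a solution near which $x\mapsto x-V(x)$ is one-to-one, then $c^*$ is sustained. This holds whenever $\kappa_A|v^A|<1$ and $\kappa_B|v^B|<1$. In particular, tolerant players sustain every cooperative outcome of every game.*

*(ii) If $x=tw+V(x)$ has no solution with $t\ge0$ and $(x,t)\ne0$, then $c^*$ is excluded.*

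**Proof.** We first show that, as $(z,\epsilon)\to(0,0)$,
$$\theta(z,\epsilon)=O(\epsilon+|z|),\qquad\Phi(z,\epsilon)=\epsilon w+V(z)+o(\epsilon+|z|).\tag{8}$$
Write $\mu=\mu(z,\epsilon)$. For $\psi$ as in Lemma 5.2, the sum $h_\psi=\sum_nP^n\psi$ satisfies $h_\psi-Ph_\psi=\psi$. Invariance of $\mu$ gives
$$\int\psi\,d\mu=\int(P_{z,0}-P)h_\psi\,d\mu+\int(P_{z,\epsilon}-P_{z,0})h_\psi\,d\mu.\tag{9}$$
The second integral is $O(\epsilon)$. In the first, breakdowns contribute $o(\theta)$, because $T_c^z\to T_c^0$ uniformly. For the outcome $c^*$, A's component of $T^z_{c^*}\gamma-T^0_{c^*}\gamma$ is
$$\big[\lambda^A(a^*,-F)-\lambda^A(a^*,0)\big](\delta_{a^*}-\alpha)+\lambda^A(a^*,-F)\rho^A(-F)(e_{a^*}-\delta_{a^*}).$$
Uniformly in $\gamma$, this equals
$$o(1)\,d(\gamma)+\lambda^A(a^*,0)\,\kappa_AF^+(e_{a^*}-\delta_{a^*})+o(|z|),\tag{10}$$
and similarly for B.

Taking $\psi=d$ in (9) gives $\theta\le o(\theta)+O(\epsilon+|z|)$. This proves the first part of (8), and shows that $\mu\to\delta_{\gamma^*}$.

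Now take $\psi=u$. By (10), continuity of $Dh$ and $\mu\to\delta_{\gamma^*}$, the first integral in (9) is $V(z)+o(\epsilon+|z|)$. The function $\epsilon^{-1}(P_{z,\epsilon}-P_{z,0})h$ converges uniformly to a continuous function whose value at $\gamma^*$ is $w-2h(\gamma^*)=w$. So the second integral is $\epsilon w+o(\epsilon)$. This proves (8).

(i) Take a closed ball, centred at the solution, on which $x\mapsto x-w-V(x)$ is one-to-one. A continuous injection has Brouwer degree $\pm1$ at the image of an interior point. By (8), this map is the uniform limit on the ball of $x\mapsto x-\Phi(\epsilon x,\epsilon)/\epsilon$. The latter therefore has a zero $x_\epsilon$ in the ball for every small $\epsilon$.

The aspirations $\epsilon x_\epsilon$ are exactly consistent, and they give $\theta=O(\epsilon)$. So $c^*$ is sustained. Under the stated bounds on the slopes, $V$ is a contraction. A solution then exists and $x-V(x)$ is one-to-one.

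(ii) If (1) holds with $z_k\to0$, let $(x,t)$ be a limit point of $(z_k,\epsilon_k)/(|z_k|+\epsilon_k)$. It is nonzero, and (8) gives $x=tw+V(x)$. ■

The two parts are exhaustive apart from degeneracies. Suppose that the four linear pieces of $x-V(x)$ are nonsingular, and that $w$ is not the image under this map of a point on a coordinate axis. Then $c^*$ is sustained if and only if $x=w+V(x)$ is solvable.

A tolerant player may well profit from breakdowns, and so aspire to slightly more than cooperation. But he causes too few breakdowns to upset consistency.

## 6 An Example: The Prisoners' Dilemma

Consider the games

| | C | D |
|---|---|---|
| **C** | $(0,0)$ | $(-s_A,\,t_B)$ |
| **D** | $(t_A,\,-s_B)$ | $(-p_A,\,-p_B)$ |

where $s_i>p_i>0$, $t_i>0$ and $t_At_B<s_As_B$. The outcome (C,C) is cooperative. The efficient frontier of the convex hull of payoffs consists of the two edges joining $(0,0)$ to $(t_A,-s_B)$ and to $(-s_A,t_B)$.

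Let both players use the linear rule with rate $\ell$. Write $x=\alpha(D)$, $y=\beta(D)$, $\bar x=1-x$ and $\bar y=1-y$. In the breakdown chain the expected increment of $(x,y)$ is $\ell W/d$, where
$$W_A=t_Ax\bar x\bar y+s_A\bar x^2y-p_Ax^2y,\qquad W_B=t_By\bar y\bar x+s_B\bar y^2x-p_By^2x.$$
Every invariant measure $\sigma$ of that chain therefore satisfies
$$\int\frac{W_A}{d}\,d\sigma=\int\frac{W_B}{d}\,d\sigma=0.\tag{11}$$

THEOREM **6.1** *Consider the following game, or any game sufficiently close to it.*

| | C | D |
|---|---|---|
| **C** | $(2,14)$ | $(0,15)$ |
| **D** | $(10,0)$ | $(1,2)$ |

*Let both players use the linear rule, with any rate $\ell<1/\bar s$ and any tremble distributions of full support. Then mutual cooperation is excluded, and every ECA payoff is Pareto inefficient in the convex hull of payoffs.*

**Proof.** *Step 1: cooperation is excluded.* After normalization, $(t_A,s_A,p_A)=(8,2,1)$ and $(t_B,s_B,p_B)=(1,14,12)$. A's expected payoff is $f=8x\bar y-2\bar xy-xy$. Expanding both sides verifies that
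$$f+2W_A-\tfrac12W_B=x\bar y\,(1+16\bar x+y)+\bar xy\,(2-\tfrac12\bar y)+xy\,(1+2x).$$
The right side is at least $x\bar y+\bar xy+xy=d$. Divide by $d$, integrate and use (11) to get $m_A\ge1$.

Every term of $f$, $W_A$ and $W_B$ is a payoff parameter times a function bounded by $d$. So in nearby games the left side is still at least $d/2$, and $m_A\ge1/2$. Theorem 5.2 excludes (C,C).

*Step 2: only an endpoint of the frontier remains possible.* Suppose that an ECA $(\mu^*,z^*)$ has $z^*\ne0$ on the edge from $0$ to $(t_A,-s_B)$. The argument uses no particular payoff values, so it also covers the other edge.

Only (C,C) and (D,C) lie on this edge. Hence $y=0$ $\mu^*$-almost surely, and (D,C) has positive probability. If $G^*>-s_B$, that outcome disappoints B and makes $y$ positive. This contradicts the invariance of $\mu^*$ under $P_{z^*,0}$. So $z^*=(t_A,-s_B)$.

*Step 3: the endpoint is impossible.* Take a sequence satisfying (1), with invariant measures $\mu_k$. Let $\omega_k>0$ be the long run probability of outcomes other than (D,C). Consistency gives $G_k+s_B\ge(s_B-p_B)\omega_k$, so $\omega_k\to0$.

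Put $\chi=\ell(s_B-p_B)/2\in(0,1)$. For large $k$, B's updated probability $y'$, before any tremble, satisfies:

* $y'\ge\max\{y,\chi\omega_k\}$ after (D,C);
* $y'\ge\max\{y,\chi\}$ after B plays D;
* $y'\ge(1-\ell s_B)y$ after (C,C).

Choose $r\in(0,1)$ with $1-(1-\ell s_B)^r<\chi^2/4$, and put $\phi=(\chi/2)^{1/r}$.

The first bound gives $\mu_k\{y\ge\chi\omega_k\}\ge(1-\epsilon_k)(1-\omega_k)\to1$. Since $\int y\,d\mu_k\le\omega_k$, also $\mu_k\{y\le\phi\}\to1$. So the event that $y\le\phi$ and B plays D has probability at least $(1-o(1))\chi\omega_k$. On this event $y^r$ rises by at least $\chi^r-\chi/2\ge\chi/2$.

On the other hand, $y^r$ falls only after (C,C). That outcome has probability at most $\omega_k$, and the fall is less than $\chi^2/4$. Thus, for large $k$,
$$E(y')^r>\int y^r\,d\mu_k.$$
Also $\int y^r\,d\nu^B>\int y^r\,d\mu_k$ for large $k$, since the right side tends to zero. But invariance requires
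$$\int y^r\,d\mu_k=(1-\epsilon_k)E(y')^r+\epsilon_k\int y^r\,d\nu^B,$$
a contradiction. ■

In this game mutual cooperation uniquely maximizes the sum of payoffs, and it is an ENCA by BMR's Theorem 6.2. An ECA exists by their Theorem 4.1, which requires only (A1). So the two equilibrium notions can differ on whether efficiency is attainable at all.

For slow learners the test can be computed explicitly. Let $Q$ be the larger root of
$$(p_AQ-t_A)(p_BQ-t_B)=s_As_B,$$
and define $X,Y>0$ by $XY=Q$ and $Y/X=(p_AQ-t_A)/s_A$. Put
$$I=\max\{\,t_AX-s_AY-p_AQ,\ \ t_BY-s_BX-p_BQ\,\}.$$

THEOREM **6.2** *Consider any Prisoners' Dilemma of the above class, played with the linear rule. For all sufficiently small $\ell$, mutual cooperation is sustained if $I<0$, and excluded if $I>0$.*

**Proof.** Let $\sigma_\ell$ be invariant for the breakdown chain. For each $C^2$ function $\psi$, invariance and Taylor's formula give
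$$\int\frac{\nabla\psi\cdot W}{d}\,d\sigma_\ell=O(\ell).\tag{12}$$
In a neighbourhood of the origin, $W_A+W_B$ is at least a positive multiple of $d$. Take for $\psi$ a nondecreasing function of $x+y$ that has slope one near zero and is constant outside that neighbourhood. Then (12) shows that a smaller neighbourhood has $\sigma_\ell$-measure $O(\ell)$.

Any limit point $\sigma$ as $\ell\to0$ therefore vanishes near the origin, and satisfies (12) with right side zero. The flow of $W$ maps the unit square into itself. Applying the limiting identity to $\psi$ composed with this flow shows that the finite measure $\sigma/d$ is invariant under it. By Poincaré recurrence and the Poincaré–Bendixson theorem, $\sigma$ is carried by rest points and periodic orbits.

The signs of $W$ on the boundary show that every orbit other than the origin enters the open square at once and stays there. In the open square put $\tilde X=x/\bar x$ and $\tilde Y=y/\bar y$. In the coordinates $(\log\tilde X,\log\tilde Y)\in\mathbb R^2$, the vector field is
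$$\Big(\bar y\big[t_A+s_A\tilde Y/\tilde X-p_A\tilde X\tilde Y\big],\ \ \bar x\big[t_B+s_B\tilde X/\tilde Y-p_B\tilde X\tilde Y\big]\Big).$$
Its divergence is negative, so Bendixson's criterion rules out periodic orbits. Its only zero is $(\tilde X,\tilde Y)=(X,Y)$.

Hence $\sigma$ is the point mass at this rest point, and $(m_A,m_B)$ converges to the value of $u/d$ there. That value is a positive multiple of the pair of numbers defining $I$. Apply Theorem 5.2. ■

## 7 Conclusion

Efficiency and strict individual rationality make a pure outcome an ENCA, but they do not make it an ECA. With neutral Bush–Mosteller rules, the answer depends on whether anyone profits while cooperation is broken. With tolerant reinforcing rules and no ties, no further condition is needed.

The scope of these results is limited in three ways.

(1) They concern two players and outcomes without payoff ties, and (A4′) is somewhat stronger than BMR's (A4)–(A5). This restricts the positive results, but the counterexamples lie within BMR's model.

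(2) The tests leave open the borderline $\max\{m_A,m_B\}=0$, the degenerate cases of Theorem 5.4, and the pairing of a neutral with a reinforcing player. Outside the Bush–Mosteller class, Theorem 5.1 is silent if $\mathcal M$ contains points of both kinds.

(3) Exact consistency is sensitive to behaviour near zero feedback. Given a neutral Bush–Mosteller rule, replace $\lambda$ by $\max\{\lambda,\zeta\}$, and $\rho$ by $\min\{1,s^2/\zeta^2\}$ for $s<0$. The resulting rules are tolerant, and converge uniformly to the original as $\zeta\to0$. They sustain cooperation in the game of Theorem 6.1, although the linear rule does not.
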